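\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{Coded Data Rebalancing with\\ Bounded Read Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A database with $r$ copies of each bit can lose any $r-1$ nodes and still serve every bit from a single node. When one of $K$ nodes is removed from a uniformly random placement, restoring this guarantee is known to cost $1/(r-1)$ broadcast bits per lost bit. We determine how much of this cost comes from insisting on a single node. We keep the fault tolerance, the storage budget and the balance in expectation, but let a bit be read jointly from $\ell$ nodes that may store coded data. For $r\ge3$, $1\le\ell\le K-r$ and file size tending to infinity, the optimal load of one removal is exactly $1/\binom{r+\ell-2}{\ell}$. The converse covers nonlinear and interactive schemes, and rests on an entropy version of Bollob\'as's set-pair inequality. We then treat successive removals, for fixed $\ell\ge2$ and $r\to\infty$, with at least $\ell r$ nodes remaining. Matching bounds show that the optimal long-run cost is asymptotically one broadcast of the file each time the system shrinks by a factor $r^{1-1/\ell}$. With replication, the corresponding factor is a constant.
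\end{abstract}

\section{Introduction}
When a node leaves a replicated database, the survivors must exchange data to make up for the lost copies. Krishnan, Lalitha and Natarajan \cite{KLN} showed that coding reduces this traffic on a broadcast link to $1/(r-1)$ bits per lost bit, where $r$ is the replication factor. Sushena Sree and Krishnan \cite{SK} obtained the same load, for large files, in \emph{decentralized} databases, where each bit is placed on $r$ random nodes. Both papers prove matching converses. A lower load is therefore possible only if something less is asked of the rebalanced database.

Replication provides two things. The data survives any $r-1$ failures, and after those failures each bit can still be read from one node. This paper keeps the first property and relaxes the second: after $r-1$ failures, a read may contact up to $\ell$ nodes. The storage budget is unchanged, and $\ell=1$ gives back replication. We obtain three results, all for large files.

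\begin{itemize}
\item \emph{One removal.} For $r\ge3$ and $1\le\ell\le K-r$, where $K$ is the number of nodes, the optimal load from the placement of \cite{SK} is $1/\binom{r+\ell-2}{\ell}$ (Theorem~\ref{thm:single}). Allowing two nodes instead of one lowers the load from $1/2$ to $1/3$ when $r=3$, and from $1/4$ to $1/10$ when $r=5$.

\item \emph{New storage.} The same scheme writes only $1/\binom{r+\ell-2}{\ell-1}$ bits per lost bit. Among schemes that keep the surviving replicas, this is optimal for linear storage, and within a factor $2$ of optimal for arbitrary storage (Theorem~\ref{thm:storage}).

\item \emph{Successive removals.} Let nodes leave one at a time until a fraction $x$ remains, with the guarantee restored at every step. Fix $\ell\ge2$, let $r\to\infty$, and assume that at least $\ell r$ nodes remain. If $x\gg r^{-(1-1/\ell)}$, the optimal total traffic per file bit is asymptotic to $\ell!(1-x)/(x^\ell r^{\ell-1})$, which vanishes. For smaller $x$ it rises in unit steps, and its long-run value is asymptotic to $\frac{\ell}{\ell-1}\cdot\frac{\ln(1/x)}{\ln r}$ (Theorem~\ref{thm:many}). Repeating the scheme of \cite{SK} costs about $\ln(1/x)$.
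\end{itemize}

In our schemes every bit keeps at least two plain replicas, and keeps at least $r-1$ after a single removal. Joint reads are needed only when all of these are down. Locality here counts nodes and not disk accesses: a contacted node may have to combine many stored bits to form its answer.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:single} treats one removal and Section~\ref{sec:many} treats successive removals. The converses are proved in the appendices. We do not revisit node addition, since an empty node must receive whatever information it is to store, for any $\ell$.

\textit{Related work:} The rebalancing schemes of \cite{KLN,SK,VCKK} all produce replicated targets. Conditions similar to our locality condition appear in the theory of locally repairable codes \cite{PHO,RPDV}, where the code is designed in advance. Here it must be built from surviving replicas by communication.

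Binomial coding gains for receivers that read several caches are due to Muralidhar, Katyal and Rajan \cite{MKR}, and Brunero and Elia \cite{BE1} proved them optimal for a central server and uncoded placement. Our transmissions use the XOR pattern of \cite{MKR}, split among senders as in \cite{LMYA}. Server-free versions appear in \cite{BE2,UR}, but their transmitters also read several caches, and the bounds in \cite{BE2} agree only up to a constant factor. In our problem single nodes transmit, the scheme chooses the reading sets, and the result must be stored so as to survive failures.

Our single-removal converse develops the entropy argument of \cite{LMYA}. The general bound of \cite{KNL}, which also builds on that argument, concerns bits decoded by individual nodes and does not cover joint decoding. For successive removals, we combine a cut-set argument of the kind used by Luby \cite{Luby} with the random sampling idea of Katz and Trevisan \cite{KT}. Postponing a full refresh is the principle of lazy repair \cite{Liquid}; in our scheme the full fault tolerance and locality hold during the delay.

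\textit{Notations and Terminology:} We write $[K]=\{1,\dots,K\}$, and abbreviate $\{v\}$ to $v$ in unions and differences. The length of a string $Z$ is $|Z|$, and $Z_B=(Z_v:v\in B)$. Entropy is measured in bits, and $f\sim g$ means $f/g\to1$. For $d\ge1$ and a given $\ell$, put
\[
c(d)=\binom{d+\ell-1}{\ell}^{-1},\qquad
\sigma(d)=\binom{d+\ell-1}{\ell-1}^{-1}.
\]

\section{System Model}\label{sec:model}
The file $W$ consists of $F$ independent uniform bits $W_1,\dots,W_F$. The nodes share a noiseless broadcast link and a random seed $\omega$ that is independent of $W$. As in \cite{SK}, placement information and coordination are not charged. We assume $r\ge3$ throughout.

A \emph{database} on a node set $\cN$ assigns a string $Z_v$ to each $v\in\cN$. Given $\omega$, the string $Z_v$ has a fixed length and is a function of $W$. A set $B\subseteq\cN$ \emph{reads} $W_i$ if $W_i$ is a function of $Z_B$.

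\begin{definition}[$(r,\ell)$-database]\label{def:db}
A database on $\cN$ is an $(r,\ell)$-database if it satisfies two conditions.
\begin{enumerate}[i)]
\item \underline{Locality condition}: For every $\omega$, every $i\in[F]$ and every set $Q$ of at most $r-1$ nodes, some $B\subseteq\cN\setminus Q$ with $|B|\le\ell$ reads $W_i$.
\item \underline{Balanced state condition}: $\E|Z_v|$ is the same for all $v\in\cN$, and is at most $rF/|\cN|$.
\end{enumerate}
\end{definition}

For $\ell=1$, condition i) says that each bit is read by at least $r$ single nodes. A node that reads $b$ bits must store at least $b$ bits. Condition ii) then forces exactly $r$ copies of each bit and leaves no room for anything else. So $\ell=1$ describes replicated databases, up to invertible recoding within a node. For every $\ell$, condition i) holds if each bit has $r$ pairwise disjoint reading sets of size at most $\ell$.

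Unless stated otherwise, the initial database is the \emph{uniform placement} of \cite{SK}. The sets $N_1,\dots,N_F$ are independent uniform $r$-subsets of $[K]$, and node $v$ stores $D_v=(W_i:v\in N_i)$.

\subsection{Single Node Removal}
When node $k$ is removed, its contents are lost. The survivors broadcast a sequence of messages whose senders and lengths are determined by $\omega$ and $k$. Each message is an arbitrary function of the sender's storage and the preceding messages. Each survivor then replaces its storage by a function of that storage and the transcript $X$. The result must be an $(r,\ell)$-database on $[K]\setminus k$.

The \underline{expected communication load} is $\E|X|/(rF/K)$. We take its infimum over all schemes, and denote the limit superior as $F\to\infty$ by $C^*(K,r,\ell)$.

\subsection{Successive Node Removals}
Here nodes are removed one at a time until $n$ remain. After each removal, a protocol as above must restore an $(r,\ell)$-database. The protocol may depend on $\omega$ and on past removals, but not on future ones. The removal sequence does not depend on $\omega$ or $W$. Between removals, a node remembers nothing about $W$ except its storage.

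The \underline{total traffic} of a scheme is the expected number of broadcast bits divided by $F$, maximized over removal sequences. We take its infimum over all schemes, and denote the limit superior as $F\to\infty$ by $T^*(K,n,r,\ell)$.

\section{Coded Data Rebalancing for single node removal}\label{sec:single}
We replace each lost copy by a new reading set of $\ell$ nodes. The procedure that creates these sets is used again in Section~\ref{sec:many}, so we describe it for any number of surviving replicas. Lemma~\ref{lem:create} verifies it and computes its cost. Theorems~\ref{thm:single} and~\ref{thm:storage} then address optimality.

\subsection{Coded data rebalancing scheme after one removal}
Let $\cN$ be the set of survivors. Some bits $W_i$ submit a \emph{request} $(A_i,B_i)$. Here $A_i\subseteq\cN$ is a nonempty set of nodes holding a replica of $W_i$, and $B_i\subseteq\cN\setminus A_i$ is a set of $\ell$ nodes that should become able to read $W_i$. The bits with request $(A,B)$ form a \emph{packet} $W_{A,B}$.

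Fix a field $\mathbb{F}_{2^\mu}$ with distinct elements $\gamma_v$, $v\in\cN$. Strings are viewed as vectors over this field, and $\gamma_v^0=1$. Algorithm~\ref{alg:create} serves together all packets with the same union $G=A\cup B$.

\begin{algorithm}
\caption{Creating reading sets}\label{alg:create}
\begin{algorithmic}[1]
\For{each $G\subseteq\cN$ with $d=|G|-\ell\ge1$}
\State Pad the packets $W_{A,G\setminus A}$, $A\in\binom{G}{d}$, with zeros to the least possible common length $P_G$ divisible by $d\ell\mu$.
\State Cut each $W_{A,G\setminus A}$ into $d$ equal pieces $w_{A,u}$, $u\in A$.
\State Each $u\in G$ broadcasts $X_u=\sum_{A\ni u}w_{A,u}$.
\State Each node of $G$ computes the $P_G$-bit string
\[Y=\Big(\textstyle\sum_{u\in G}\gamma_u^tX_u:\ 0\le t<d\Big).\]
\State Cut $Y$ into $\ell$ equal pieces $Y_0,\dots,Y_{\ell-1}$.
\State Each $v\in G$ appends $\sum_{t=0}^{\ell-1}\gamma_v^tY_t$ to its storage.
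\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:create}
After Algorithm~\ref{alg:create}, each requested set $B_i$ reads $W_i$, and continues to do so while its nodes erase nothing.

Suppose further that the bits submit requests independently, and that the probability of a request $(A,B)$ depends only on $|A|$. Then the expected numbers of broadcast and appended bits are, respectively,
\[
\E\sum_i c(|A_i|)+O(\sqrt F),\qquad
\E\sum_i\sigma(|A_i|)+O(\sqrt F).
\]
The sums run over the requests, and the implied constants depend only on $|\cN|$. Every node appends the same expected amount.
\end{lemma}

\begin{IEEEproof}
Fix $G$ and $A\in\binom Gd$, and let $B=G\setminus A$. The nodes of $B$ hold $\ell$ evaluations of a polynomial of degree less than $\ell$, so they determine $Y$. Every $d$-subset of $G$ other than $A$ meets $B$. Hence $B$ holds every other packet of $G$ and can subtract its contribution from $Y$. What remains is
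\[
\sum_{u\in A}\gamma_u^t\,w_{A,u},\qquad 0\le t<d.
\]
This Vandermonde system is invertible, so $B$ recovers $W_{A,B}$.

Let $q_d$ be the probability of a given request with $|A|=d$. The corresponding packet length is binomial with mean $q_dF$ and standard deviation at most $\sqrt F$. Therefore $\E P_G=q_dF+O(\sqrt F)$. The set $G$ serves $\binom{d+\ell}{\ell}q_dF$ requests on average. It broadcasts $(d+\ell)P_G/d$ bits and appends $(d+\ell)P_G/\ell$ bits. The formulas follow from
\[
\frac{d+\ell}{d\binom{d+\ell}{\ell}}=c(d),\qquad
\frac{d+\ell}{\ell\binom{d+\ell}{\ell}}=\sigma(d).
\]
Since $\E P_G$ depends only on $|G|$, the expected appended amount is the same at every node.
\end{IEEEproof}

The stored data is linear over $\mathbb F_2$. A reader of $W_i$ therefore needs only one bit from each node of $B_i$.

\begin{theorem}\label{thm:single}
For $r\ge3$ and $1\le\ell\le K-r$,
\[
C^*(K,r,\ell)=\binom{r+\ell-2}{\ell}^{-1}.
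\]
Moreover, for every $F$ and every initial placement with exactly $r$ copies of each bit, restoring the locality condition after the removal of node $k$ takes at least $|D_k|/\binom{r+\ell-2}{\ell}$ broadcast bits, even with unlimited storage.
\end{theorem}

\begin{IEEEproof}
Achievability for $\ell=1$ is \cite[Theorem 1]{SK}, so let $\ell\ge2$. Each bit $W_i$ of the removed node sets $A_i=N_i\setminus k$. It independently picks a uniform $\ell$-subset $B_i$ of $[K]\setminus N_i$ and submits $(A_i,B_i)$ to Algorithm~\ref{alg:create}. Afterwards every bit has $r$ disjoint reading sets, so the locality condition holds.

By Lemma~\ref{lem:create}, the survivors have equal expected storage, with total
\[
rF-\big(1-\sigma(r-1)\big)\frac{rF}{K}+O(\sqrt F).
\]
Since $\sigma(r-1)<1$, this is below $rF$ for large $F$. The load tends to $c(r-1)$, which is the stated value. The converse is proved in Appendix~\ref{app:single}.
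\end{IEEEproof}

The gain depends on the initial copies being spread out. Suppose instead that the removed node and $r-1$ others had identical contents. The remaining nodes would know none of the lost bits, yet would have to read all of them. The load would then be at least $1$ for every $\ell$.

We next consider storage. Call a scheme \emph{append-only} if each survivor $v$ keeps $D_v$ and adds a string $S_v$. Its \emph{storage load} is $\E\sum_v|S_v|/(rF/K)$.

\begin{theorem}\label{thm:storage}
Let $r\ge3$ and $2\le\ell\le K-r$. The scheme of Theorem~\ref{thm:single} is append-only, and as $F\to\infty$ its storage load tends to
\[
\sigma(r-1)=\binom{r+\ell-2}{\ell-1}^{-1}.
\]
Every append-only scheme, whatever its communication load, has storage load at least $\sigma(r-1)/2$. If each $S_v$ is an $\mathbb F_2$-linear function of $W$, the storage load is at least $\sigma(r-1)$.
\end{theorem}

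\begin{IEEEproof}
The first assertion follows from Lemma~\ref{lem:create}. The lower bounds are proved in Appendix~\ref{app:storage}.
\end{IEEEproof}

Thus linear append-only schemes face no tradeoff between communication and storage: one scheme minimizes both. We do not know whether nonlinear storage can exploit the factor $2$.

\begin{example}
\textbf{Initialisation:} Take $K=5$, $r=3$ and $\ell=2$, and remove node $5$. Its bits form six packets, one for each pair $\{a,b\}\subset[4]$ of surviving holders. Suppose that each has length $P$. Split the packet of $\{a,b\}$ into halves $w_{ab,a}$ and $w_{ab,b}$.

\textbf{Rebalancing:} Node $1$ sends $X_1=w_{12,1}+w_{13,1}+w_{14,1}$, and the other nodes do likewise. Let $\gamma_1,\dots,\gamma_4$ be the elements of $\mathbb F_4$, and put $Y_0=\sum_uX_u$ and $Y_1=\sum_u\gamma_uX_u$. Node $v$ stores $Y_0+\gamma_vY_1$. In total $2P$ bits are sent and $2P$ bits are written. Restoring replication sends $3P$ bits and writes $6P$.

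\textbf{Reading:} If nodes $1$ and $2$ now fail, nodes $3$ and $4$ still hold five of the six packets. They recover $Y_0$ and $Y_1$ and cancel those five. This leaves $w_{12,1}+w_{12,2}$ and $\gamma_1w_{12,1}+\gamma_2w_{12,2}$, which determine the sixth.
\end{example}

\section{Coded Data Rebalancing for successive node removals}\label{sec:many}
The database built in Section~\ref{sec:single} has fewer replicas than the original, and later removals can destroy its new reading sets. It is therefore not clear that the saving lasts. We now determine how much of it does. Throughout this section, $\ell\ge2$ and $K>n\ge\ell r$.

\subsection{Coded data rebalancing scheme for successive removals}
Each bit keeps a list of $r$ pairwise disjoint reading sets. Some are single nodes holding a replica, and the others have size $\ell$. Initially the list consists of the $r$ replicas. Algorithm~\ref{alg:many} is run after each removal, and it erases no stored data. The assumption $n\ge\ell r$ ensures that the required choices exist.

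\begin{algorithm}
\caption{Rebalancing after the removal of node $k$}\label{alg:many}
\begin{algorithmic}[1]
\For{each bit $W_i$ with a listed set containing $k$}
\State Drop that set. Let $A_i$ be the set of remaining replica holders, and $V_i$ the set of survivors in no listed set.
\If{$|A_i|=1$}
\State The holder broadcasts $W_i$. A uniform node of $V_i$ stores it and joins the list.
\Else
\State Pick a uniform $\ell$-subset $B_i$ of $V_i$, add it to the list, and submit $(A_i,B_i)$.
\EndIf
\EndFor
\State Run Algorithm~\ref{alg:create} on the submitted requests.
\end{algorithmic}
\end{algorithm}

The random choices are independent across bits. Let $\cS$ be the final set of $n$ nodes, and put $x=n/K$. Let $\xi=|N_1\cap\cS|$ be the number of original replicas of a given bit that survive to the end.

\begin{lemma}\label{lem:phase}
For all large $F$, Algorithm~\ref{alg:many} produces an $(r,\ell)$-database after every removal. As $F\to\infty$, its total traffic is at most
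\begin{equation}\label{eq:phase}
\E\big[(r-\xi)\,c(\max\{\xi,2\})\big]+r\ln(1/x)\,\Prob(\xi\le2)+o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix the removal sequence. By Lemma~\ref{lem:create}, every listed set reads its bit, so the locality condition always holds. The lists of different bits are independent and identically distributed. By induction, their law is invariant under permutations of the current nodes. The second part of Lemma~\ref{lem:create} therefore applies at every step, and all current nodes have equal expected storage.

Consider a removal from $m$ nodes, and a bit that has $d$ replicas beforehand. Always $2\le d\le r$. By symmetry, the bit loses a replica with probability $d/m$, and loses a set of size $\ell$ with probability $(r-d)\ell/m$.

\emph{Storage.} Apart from padding, the expected amount appended for this bit is $1/m$ times
\[
\begin{cases}
d\,\sigma(d-1)+(r-d)\ell\,\sigma(d), & d\ge3,\\
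2+(r-2)\ell\,\sigma(2), & d=2.
\end{cases}
\]
For $d\ge2$ we have $\ell\sigma(d)\le\ell\sigma(2)=2/(\ell+1)<1$, so both expressions are strictly less than $r$. For large $F$, the slack absorbs the padding. If the expected total storage was $M\le rF$, it becomes at most $(1-1/m)M+rF/m\le rF$. This proves the balanced state condition.

\emph{Communication.} Give the bit the potential $\Phi(d)=(r-d)c(d)$, which is initially zero. For $d\ge3$, its expected broadcast cost apart from padding is $1/m$ times
\begin{equation}\label{eq:stepcost}
d\,c(d-1)+(r-d)\ell\,c(d).
\end{equation}
Since $c(d-1)-c(d)=\ell c(d)/(d-1)$, the expected increase of its potential is $1/m$ times
\[
d\big(\Phi(d-1)-\Phi(d)\big)=d\,c(d-1)+\tfrac{d}{d-1}(r-d)\ell\,c(d).
\]
This is at least \eqref{eq:stepcost}. The bit ends with $\max\{\xi,2\}$ replicas. Hence the steps with $d\ge3$ cost at most $\E\,\Phi(\max\{\xi,2\})$ in total, which is at most the first term of \eqref{eq:phase}.

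A step with $d=2$ leaves the potential unchanged, and has expected cost $(2+(r-2)\ell c(2))/m\le r/m$. The probability that $d=2$ at any given step is at most $\Prob(\xi\le2)$. Since $\sum_{m=n+1}^K1/m\le\ln(1/x)$, these steps contribute at most the second term.
\end{IEEEproof}

Algorithm~\ref{alg:many} grows more expensive as replicas disappear. At any removal we may instead perform a \emph{refresh}: each bit is broadcast by a surviving holder, all storage is erased, and a new uniform placement is stored. A refresh costs $F$ bits. The next theorem shows that these two operations suffice for asymptotic optimality in the stated regimes.

\begin{theorem}\label{thm:many}
Fix $\ell\ge2$. Let $r\to\infty$, with $K$ and $n$ varying arbitrarily subject to $K>n\ge\ell r$. Write $T^*=T^*(K,n,r,\ell)$, $x=n/K$ and
\[
\theta=\frac{\ln(1/x)}{(1-1/\ell)\ln r}.
\]
\begin{enumerate}[a)]
\item If $x\,r^{1-1/\ell}\to\infty$, then $T^*\sim\dfrac{\ell!\,(1-x)}{x^\ell\,r^{\ell-1}}$.
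\item If $\theta$ tends to a finite non-integer $\theta_0$, then $T^*\to\lfloor\theta_0\rfloor$.
\item If $\theta\to\infty$, then $T^*\sim\theta$.
\end{enumerate}
The lower bounds in b) and c) also hold if the initial database is an arbitrary $(r,\ell)$-database.
\end{theorem}

\begin{IEEEproof}
We prove the upper bounds here and the lower bounds in Appendix~\ref{app:many}.

For a), use Algorithm~\ref{alg:many} with no refresh. The quantity $r-\xi$ counts the holders outside $\cS$. Conditioning on one such holder gives, for any function $h$,
\begin{equation}\label{eq:bias}
\E[(r-\xi)h(\xi)]=r(1-x)\,\E h(\xi').
\end{equation}
Here $\xi'$ counts the marked items in $r-1$ draws without replacement from $K-1$ items, of which $n$ are marked.

Both $\xi$ and $\xi'$ have mean within $1$ of $xr$, and $xr\ge r^{1/\ell}$ for large $r$. The Chernoff bounds remain valid for sampling without replacement \cite[Theorem 4]{Hoeffding}. So both variables lie within $(xr)^{3/4}$ of $xr$, except with probability smaller than every fixed power of $1/r$. Since $xr\le r$, it follows that for every fixed $s\ge1$,
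\begin{equation}\label{eq:moments}
\begin{split}
\E\,c(\max\{\xi',2\})&\sim \ell!/(xr)^\ell,\\
\E\,\tbinom{\xi'+s}{s}^{-1}&\sim s!/(xr)^s.
\end{split}
\end{equation}
By \eqref{eq:bias}, the first term of \eqref{eq:phase} is asymptotic to $r(1-x)\ell!/(xr)^\ell$, as required. Also $\ln(1/x)\le(1-x)/x\le r(1-x)$. The second term is thus at most $r^2(1-x)\Prob(\xi\le2)$, which is negligible in comparison.

For b) and c), let $\Lambda_-=\lfloor r^{1-1/\ell}/\ln r\rfloor$. Refresh whenever a removal leaves $n\Lambda_-^t$ nodes for an integer $t\ge1$, and use Algorithm~\ref{alg:many} otherwise. The number of refreshes is
\[
q\le\lfloor\ln(1/x)/\ln\Lambda_-\rfloor=\lfloor(1+o(1))\theta\rfloor.
\]
They divide the process into $q+1$ phases. Each phase starts from a uniform placement and retains at least a fraction $1/\Lambda_-$ of its nodes. By the bound just proved, the traffic of a phase is $O((\ln r)^{-\ell})$, uniformly over phases. Thus $T^*\le q+o(q+1)$, which gives both upper bounds.
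\end{IEEEproof}

The theorem does not describe the transitions between steps, and it makes no optimality claim for successive removals at a fixed $r$.

\begin{example}
Take $\ell=2$ and $r\to\infty$. Removing half of the nodes one at a time has optimal total traffic asymptotic to $4/r$, against $\ln2+o(1)$ for repeated use of \cite{SK}. The optimal traffic still vanishes for $x=r^{-0.49}$, and it tends to $1$ for $x=r^{-0.51}$. In the long run, the saving over \cite{SK} is a factor asymptotic to $\frac12\ln r$.
\end{example}

\appendices
\section{Converse for single node removal}\label{app:single}
We prove a bound for any exchange in which single nodes transmit and sets of nodes decode.

\begin{lemma}\label{lem:pairs}
Let $(W_i)_{i\in I}$ be independent uniform bits. For each $i$, let $A_i$ and $B_i$ be disjoint nonempty node sets of sizes $a_i$ and $b_i$. Node $v$ initially knows $D_v=(W_i:v\in A_i)$. Suppose that a broadcast protocol has transcript $X$, and that each $W_i$ is a function of $X$ and $D_{B_i}$. Then
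\[
H(X)\ge\sum_{i\in I}\binom{a_i+b_i-1}{b_i}^{-1}.
\]
\end{lemma}

\begin{IEEEproof}
For a node set $R$, define
\[
U_R=(W_i:A_i\cap R\ne\emptyset\text{ or }B_i\subseteq R)
\]
and $f(R)=H(X\mid U_R)$. For $v\notin R$, let
\[
I_{R,v}=\{i:A_i\cap R=\emptyset,\ B_i\setminus R=\{v\}\}.
\]
The collection $U_{R\cup v}$ consists of $U_R$, $D_v$ and the bits indexed by $I_{R,v}$. These last bits are independent of $(U_R,D_v)$. They are determined by $(X,U_R,D_v)$, because their sets $B_i$ lie in $R\cup v$. The chain rule therefore gives
\begin{equation}\label{eq:increment}
f(R)-f(R\cup v)=I(X;D_v\mid U_R)+|I_{R,v}|.
\end{equation}

Write $X=(X_1,X_2,\dots)$ for the successive messages. If $v$ sends $X_s$, then $X_s$ is a function of $D_v$ and $X_{<s}$. Hence
\[
I(X;D_v\mid U_R)\ge\sum_{s\text{ sent by }v}H(X_s\mid X_{<s},U_R).
\]
The right sides sum over all $v$ to $f(R)$, and the left side vanishes for $v\in R$. Summing \eqref{eq:increment} gives
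\begin{equation}\label{eq:summed}
\sum_{v\notin R}\big(f(R)-f(R\cup v)\big)\ge f(R)+\sum_{v\notin R}|I_{R,v}|.
\end{equation}

Now let $R$ omit each node independently with probability $t$, and put $g(t)=\E f(R)$. Differentiating this polynomial one node at a time shows that the left side of \eqref{eq:summed} has expectation $tg'(t)$. An index $i$ is counted on the right when $R$ omits all of $A_i$ and exactly one node of $B_i$. Therefore
\[
tg'(t)\ge g(t)+\sum_ib_i\,t^{a_i+1}(1-t)^{b_i-1}.
\]
Dividing by $t^2$, we obtain
\[
\big(g(t)/t\big)'\ge\sum_ib_i\,t^{a_i-1}(1-t)^{b_i-1}.
\]
Integrate over $[\epsilon,1]$, use $g(\epsilon)\ge0$ and $g(1)=H(X)$, and let $\epsilon\to0$. The $i$th integral tends to $(a_i-1)!\,b_i!/(a_i+b_i-1)!$, as claimed.
\end{IEEEproof}

Lemma~\ref{lem:pairs} contains the set-pair inequality of Bollob\'as \cite{Bollobas}. Suppose that $A_i\cap B_j\ne\emptyset$ for all $i\ne j$. Add one new node to every $A_i$, and let it broadcast the XOR of all bits. Every $B_i$ can decode, so the lemma gives $\sum_i\binom{a_i+b_i}{b_i}^{-1}\le1$.

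To prove the converse in Theorem~\ref{thm:single}, fix $\omega$. For each lost bit $W_i$, let $A_i=N_i\setminus k$, which has size $r-1$. The locality condition with $Q=A_i$ supplies a reading set $B_i$ that is disjoint from $A_i$, with $1\le|B_i|\le\ell$. The new contents of $B_i$ are functions of its old contents and $X$.

Set all bits outside $D_k$ to zero. The scheme remains correct, so Lemma~\ref{lem:pairs} applies to the lost bits. Since $\binom{r+b-2}{b}$ is nondecreasing in $b$, we get
\[
|X|\ge H(X)\ge|D_k|\binom{r+\ell-2}{\ell}^{-1}.
\]
Averaging over $\omega$ completes the proof.

\section{Converse for the storage load}\label{app:storage}
Fix $\omega$, set all bits outside $D_k$ to zero, and define $A_i$ and $B_i$ as at the end of Appendix~\ref{app:single}. Since $\ell\le K-r$, we may enlarge each $B_i$ to size exactly $\ell$ while keeping it disjoint from $A_i$.

\emph{Linear storage.} We transpose the storage code to obtain a broadcast protocol, as is commonly done to reverse a linear network code. Let $w$ be the column vector of lost bits, and write $S_v=M_vw$. A bit that is determined by linear forms is a linear combination of them. The decoding equations can therefore be written as
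\[
\mathrm{Id}=\sum_vL_vM_v+J.
\]
Here $L_v$ has $|S_v|$ columns, and its $i$th row is zero unless $v\in B_i$. The matrix $J$ accounts for the replicas, so $J_{ij}=0$ unless $B_i\cap A_j\ne\emptyset$. Transposing, every vector $z$ satisfies
\[
z=\sum_vM_v^{\mathsf T}\big(L_v^{\mathsf T}z\big)+J^{\mathsf T}z.
\]

Consider a new exchange problem in which the uniform bit $z_i$ is held by the nodes of $B_i$. Node $v$ can compute and broadcast $L_v^{\mathsf T}z$, which has $|S_v|$ bits. The $j$th entry of $J^{\mathsf T}z$ involves only bits held by nodes of $A_j$, so $A_j$ decodes $z_j$. Lemma~\ref{lem:pairs}, with the two families interchanged, gives
\[
\sum_v|S_v|\ge|D_k|\binom{r+\ell-2}{r-1}^{-1}=\sigma(r-1)\,|D_k|.
\]

\emph{Arbitrary storage.} We use the following form of the acyclic bound for index coding \cite{BBJK}.

\begin{lemma}\label{lem:order}
Give each node of a set $\cS$ a time in $[0,1]$. Let $y_i$ be the least time of a node of $\cS$ that initially holds $W_i$, with $y_i=1$ if there is none. Let $U$ be a fixed-length string that is a function of $W$. Call $i$ \emph{early} if $W_i$ is a function of $U$ and $D_B$ for some $B\subseteq\cS$ whose times are all less than $y_i$. Then at most $|U|$ indices are early.
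\end{lemma}

\begin{IEEEproof}
If $B$ witnesses that $i$ is early, every bit $W_j$ held in $B$ has $y_j<y_i$. So, given $U$ and the bits that are not early, we can recover the early bits in increasing order of $y_i$. The early bits are uniform and independent of the others, which proves the bound.
\end{IEEEproof}

Put $m=r-1+\ell$ and $p=\ell/m$. Give the survivors independent uniform times, and let $U$ consist of the strings $S_v$ of the nodes with time at most $p$. Then $\E|U|=p\sum_v|S_v|$.

A lost bit is early if the nodes of $B_i$ come first among the $m$ nodes of $A_i\cup B_i$, and all have time at most $p$. The order of these nodes is independent of their sorted times. This event therefore has probability
\[
\binom m\ell^{-1}\Prob\big(\mathrm{Bin}(m,p)\ge\ell\big).
\]
A binomial distribution with integer mean has that mean as a median \cite{KB}, so the second factor is at least $1/2$. Lemma~\ref{lem:order} now gives
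\[
\sum_v|S_v|\ge\frac{m\,|D_k|}{2\ell\binom m\ell}=\frac{\sigma(r-1)}2\,|D_k|.
\]
Averaging both bounds over $\omega$ proves Theorem~\ref{thm:storage}.

\section{Converse for successive node removals}\label{app:many}
The locality condition does not require disjoint reading sets. We first show that, for random sampling, it is at least as strong as having them.

\begin{lemma}\label{lem:sample}
Let $\Gamma$ be a family of node sets of size at most $\ell$. Suppose that every set of fewer than $j$ nodes is disjoint from some member of $\Gamma$. Let $R$ contain each node independently with probability $p$. Then $R$ contains a member of $\Gamma$ with probability at least $1-(1-p^\ell)^j$.
\end{lemma}

\begin{IEEEproof}
We induct on $j$, the case $j=0$ being trivial. For $j\ge1$ the family is nonempty. Pick a member, and examine its nodes in turn until one is found outside $R$. With probability at least $p^\ell$ there is none, and we are done.

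Otherwise, let $v$ be the node found, and let $V\subseteq R$ consist of the nodes examined before it. The family $\{B\setminus V:B\in\Gamma,\ v\notin B\}$ involves only unexamined nodes, and satisfies the hypothesis with $j-1$. If $R$ contains one of its members, then $R$ contains a member of $\Gamma$. By induction, the conditional probability of failure is at most $(1-p^\ell)^{j-1}$.
\end{IEEEproof}

\emph{Lower bound in Theorem~\ref{thm:many} a).} Fix the removal sequence and $\omega$, and let $X$ be the concatenation of all transcripts. The final storage of each $v\in\cS$ is a function of $X$ and its initial storage $D_v$. Apply Lemma~\ref{lem:order} with $U=X$ and independent uniform times on $\cS$.

Let $A_i=N_i\cap\cS$, $\xi_i=|A_i|$ and $j_i=r-\xi_i$. Let $\Gamma_i$ consist of the subsets of $\cS\setminus A_i$ of size at most $\ell$ that read $W_i$ at the end. Adding fewer than $j_i$ nodes to $A_i$ gives a set of at most $r-1$ nodes. By the locality condition, $\Gamma_i$ satisfies the hypothesis of Lemma~\ref{lem:sample} with $j=j_i$.

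Given $y_i$, each node of $\cS\setminus A_i$ independently has time less than $y_i$ with probability $y_i$. So the conditional probability that $i$ is early is at least
\[
1-(1-y_i^\ell)^{j_i}\ge j_i\big(y_i^\ell-r\,y_i^{2\ell}\big).
\]
Since $y_i$ is the minimum of $\xi_i$ uniform variables, $\E y_i^s=\binom{\xi_i+s}{s}^{-1}$, and this also holds when $\xi_i=0$. Sum over $i$, average over $\omega$, and use \eqref{eq:bias} to obtain
\[
\frac{\E|X|}{F}\ge r(1-x)\,\E\Big[\tbinom{\xi'+\ell}{\ell}^{-1}-r\tbinom{\xi'+2\ell}{2\ell}^{-1}\Big].
\]
The assumption in a) is equivalent to $r/(xr)^\ell\to0$. By \eqref{eq:moments}, the expectation on the right is thus asymptotic to $\ell!/(xr)^\ell$. This matches the upper bound.

\emph{Lower bounds in Theorem~\ref{thm:many} b) and c).} The initial database may now be any $(r,\ell)$-database. It suffices to bound the expected traffic under a uniformly random removal sequence.

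Consider the window in which the number of nodes falls from $m$ to $m'$. Let $Z_v$ be the contents at its start, and let $X'$ be everything broadcast during it. Let $R$ contain each of the $m'$ remaining nodes independently with probability $p$.

The contents of $R$ at the end of the window are functions of $X'$ and $Z_R$. Since the file bits are independent and uniform, the number of bits that $R$ then reads is at most
\[
|X'|+\sum_{v\in R}|Z_v|.
\]
By the locality condition and Lemma~\ref{lem:sample}, its expectation is at least $F(1-(1-p^\ell)^r)$. Given $\omega$ and the removals before the window, the lengths $|Z_v|$ are fixed, and each of the $m$ nodes lies in $R$ with probability $pm'/m$. The balanced state condition therefore yields
\begin{equation}\label{eq:window}
\frac{\E|X'|}{F}\ge1-(1-p^\ell)^r-pr\,\frac{m'}{m}.
\end{equation}

Choose $p=(\ln r/r)^{1/\ell}$ and $\Lambda_+=\lceil r^{1-1/\ell}(\ln r)^2\rceil$. If $m=\Lambda_+m'$, the right side of \eqref{eq:window} is at least $1-1/r-1/\ln r$. The windows from $n\Lambda_+^t$ nodes to $n\Lambda_+^{t-1}$ nodes, for $t\ge1$ with $n\Lambda_+^t\le K$, are disjoint. Hence
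\begin{align*}
T^*&\ge(1-o(1))\,\lfloor\ln(1/x)/\ln\Lambda_+\rfloor\\
&=(1-o(1))\,\lfloor(1-o(1))\theta\rfloor.
\end{align*}
This gives the lower bounds in b) and c), and completes the proof of Theorem~\ref{thm:many}.

\end{document}
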